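# A Short Convergence Proof for a Bundle-Free Method in the Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Hintermüller and Surowiec for their bundle-free descent method in dimensions $n\le 3$. Under their standing assumptions (strict complementarity at smooth steps, a sign condition at nonsmooth steps) and with step sizes bounded away from zero, every subsequence of the controls has a strong accumulation point that is $\mathcal E$-almost-C-stationary. Limits of smooth steps are also Clarke stationary. The proof combines an exact formula for the slope in the line search with a single compactness argument, which also covers bounded runs with infinitely many robustification steps.

**Key words.** elliptic MPEC, obstacle problem, implicit programming, descent method, C-stationarity, maximum principle

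**AMS subject classifications.** 49J52, 49K20, 49M05, 65K15, 90C33

## 1 Introduction

The optimal control of the obstacle problem is a basic example of a mathematical program with equilibrium constraints (MPEC) in function space. Its analysis goes back to Mignot [13] and Barbu [4]. We consider

$$
\begin{aligned}
&\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\ \text{ over }(u,y)\in L^2(\Omega)\times H_0^1(\Omega),\\
&\text{s.t. } y\ge0,\quad \langle Ay-Bu-f,\,z-y\rangle\ge0\ \ \text{ for all } z\in H_0^1(\Omega),\ z\ge0.
\end{aligned}\tag{1}
$$

Hintermüller and Surowiec [11] proposed a descent method for (1) whose iterates are all feasible. Their main result, [11, Theorem 3.19], states that the controls accumulate at stationary points, provided that their standing assumptions hold and the step sizes stay away from zero. A variant with a robustification step is treated in [11, Theorem 3.23]. (Numbers refer to the preprint version of [11].) The work in their proofs lies in three places:

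- Descent at nonsmooth steps is derived from consistency, continuity and differentiability results for a penalized directional derivative, together with a lemma on capacities.
- The exceptional set in $\mathcal E$-almost-C-stationarity is assembled from a subsequence of sets with summable measures.
- The robustification step is referred to a separate analysis of a penalty method [10].

We replace the first item by one application of the weak maximum principle. It shows that, under the sign condition assumed in [11], the nonlinear part of the penalty vanishes along the search direction for *every* penalty parameter. The slope in the line search is then exactly minus the squared norm of that direction. For the second item, the states converge uniformly, so the exceptional set can be taken to be $\{0<y^*<\delta\}$. One limit result then serves for all three kinds of step, which disposes of the third item. No result of [10] or [11] is used.

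Several ingredients are known. The outline (decrease of the objective, weak compactness, upper semicontinuity of Clarke's derivative) is that of [11], and the slope formula for smooth steps appears in [11, Remark 3.11]. The notion of $\mathcal E$-almost-C-stationarity is due to Hintermüller and Kopacka [9, 10]. For penalty schemes, the exceptional set is known to be avoidable; see [16, 17, 3], the recent paper [1], and the comparison of stationarity systems in [8]. Locating the support of a multiplier by uniform convergence of the states is also a familiar device; see the proof of [14, Lemma 2.10] and related arguments in [2, 12]. The convexity estimate in Subsection 3.4 is close to [3, Lemma 3.2 and Proposition 3.3]. Our contribution is the slope formula at nonsmooth steps, which we have not found elsewhere, and the reduction of both convergence theorems to one limit result.

Section 2 fixes the setting and proves the limit result. In Section 3 we state the method, compute the slope, and deduce the convergence theorems.

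## 2 The Model and a General Limit Result

### 2.1 Data and Stationarity Conditions

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain that is convex polyhedral or of class $C^{1,1}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $m$ for Lebesgue measure, and $v^\pm:=\max(\pm v,0)$. For open $U\subset\Omega$, the space $H_0^1(U)$ is the closure of $C_c^\infty(U)$ in $H_0^1(\Omega)$. Let $\alpha>0$, $f,y_d\in L^2(\Omega)$, $B\in\mathcal L(L^2(\Omega))$, and

$$
\langle Av,w\rangle=a(v,w):=\int_\Omega\sum_{i,j}a_{ij}\,\partial_jv\,\partial_iw+cvw\;dx,
$$

where $(a_{ij})$ is symmetric, Lipschitz and uniformly elliptic, and $0\le c\in L^\infty(\Omega)$. We denote the solution of the variational inequality in (1) by $y=S(Bu)$ and the reduced objective by

$$
\mathcal J(u):=\tfrac12\|S(Bu)-y_d\|^2+\tfrac\alpha2\|u\|^2 .
$$

Three classical facts about the state equation are needed.

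**(F1)** If $y\in H_0^1(\Omega)$ and $Ay\in L^2(\Omega)$, then $y\in H^2(\Omega)$ and $\|y\|_{H^2}\le C\|Ay\|$; see [7, Theorems 2.2.2.3 and 3.2.1.2]. As $n\le3$, the embedding $H^2(\Omega)\hookrightarrow C(\overline\Omega)$ is compact. In particular, such a $y$ is continuous and vanishes on $\partial\Omega$.

**(F2)** For $u\in L^2(\Omega)$ and $y\in H_0^1(\Omega)$, we have $y=S(Bu)$ if and only if there is $\lambda\in L^2(\Omega)$ with

$$
Ay-\lambda=Bu+f,\qquad y\ge0,\quad\lambda\ge0,\quad\lambda y=0\quad\text{a.e.}\tag{2}
$$

In this case $\|\lambda\|\le\|Bu+f\|$; see [5] and [15, Chapter 5].

A solution of (2) determines the open inactive set $\mathcal I:=\{y>0\}$, the active set $\mathcal A:=\Omega\setminus\mathcal I$, the strongly active set $\mathcal A^+:=\mathcal A\cap\{\lambda>0\}$ and the biactive set $\mathcal A^0:=\mathcal A\setminus\mathcal A^+$.

**(F3)** The map $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz and directionally differentiable, and $d=S'(Bu;Bv)$ satisfies $a(d,\varphi)=(Bv,\varphi)$ for all $\varphi\in H_0^1(\mathcal I)$. This follows from Mignot's characterization of $S'$ in [13], since the critical cone contains the subspace $H_0^1(\mathcal I)$.

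**Definition 2.1 (Stationarity Conditions).** *Let $(u,y,\lambda)$ solve (2). The pair $(u,y)$ is $\mathcal E$-almost-C-stationary if there are $p\in H_0^1(\Omega)$ and $\mu\in H^{-1}(\Omega)$ with*

$$
\alpha u=B^*p,\qquad Ap=y_d-y+\mu,\tag{3}
$$

$$
p=0\ \text{ a.e. on }\mathcal A^+,\qquad\langle\mu,p\rangle\le0,\tag{4}
$$

*such that for each $\sigma>0$ there is a set $\mathcal O_\sigma\subset\mathcal I$ with $m(\mathcal O_\sigma)\le\sigma$ and*

$$
\langle\mu,\varphi\rangle=0\quad\text{for all }\varphi\in H_0^1(\Omega)\text{ with }\varphi=0\text{ a.e. on }\mathcal A\cup\mathcal O_\sigma.\tag{5}
$$

We shall also obtain the conditions

$$
\langle\mu,y\rangle=0,\tag{6}
$$

$$
\langle\mu,\varphi\rangle=0\quad\text{for all }\varphi\in H_0^1(\mathcal I).\tag{7}
$$

Finally, Clarke stationarity [6], written $0\in\partial^\circ\mathcal J(u)$, means that

$$
\mathcal J^\circ(u;v):=\limsup_{w\to u,\ t\downarrow0}\frac{\mathcal J(w+tv)-\mathcal J(w)}{t}\ge0\quad\text{for all }v\in L^2(\Omega).
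$$

### 2.2 Passing to the Limit

**Proposition 2.2 (Limits of Approximately Stationary Sequences).** *Let $\{u_k\}$ and $\{\lambda_k\}$ be bounded in $L^2(\Omega)$, let $y_k,p_k\in H_0^1(\Omega)$, and put $\mu_k:=Ap_k+y_k-y_d$. Suppose that*

- **(a)** *$Ay_k-\lambda_k=Bu_k+f$, $\ \lambda_k\ge0$, $\ \lambda_ky_k\le0$, and $\|y_k^-\|\to0$;*
- **(b)** *$\langle\mu_k,p_k\rangle\le0$, and $\mu_k$ vanishes on $C_c^\infty(\{y_k>0\})$;*
- **(c)** *$(\lambda_k,|p_k|)^2\le\theta_k\,|\langle\mu_k,p_k\rangle|$ for some numbers $\theta_k\to0$;*
- **(d)** *$\|B^*p_k-\alpha u_k\|\to0$.*

*Then a subsequence of $\{u_k\}$ converges strongly in $L^2(\Omega)$ to some $u^*$. Moreover, there are $y^*\in H^2(\Omega)\cap H_0^1(\Omega)$, $\lambda^*\in L^2(\Omega)$, $p^*\in H_0^1(\Omega)$ and $\mu^*\in H^{-1}(\Omega)$ that satisfy (2)–(7) together with $u^*$.*

*Proof.* By (a) and (F1), $\{y_k\}$ is bounded in $H^2(\Omega)$. The inequality in (b) reads

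$$
a(p_k,p_k)\le(y_d-y_k,p_k).\tag{8}
$$

Hence $\{p_k\}$ is bounded in $H_0^1(\Omega)$ and $\{\mu_k\}$ in $H^{-1}(\Omega)$, and (c) gives $(\lambda_k,|p_k|)\to0$. Pass to a subsequence along which

- $y_k\to y^*$ weakly in $H^2(\Omega)$ and uniformly,
- $p_k\to p^*$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$,
- $\lambda_k\to\lambda^*$ weakly in $L^2(\Omega)$.

By (d), $u_k\to u^*:=\alpha^{-1}B^*p^*$ strongly. With $\mu^*:=Ap^*+y^*-y_d$, the weak limit of $\mu_k$, we have (3). The limit of (a) is the state equation together with $\lambda^*\ge0$, $y^*\ge0$ and $(\lambda^*,y^*)\le0$, which gives (2). Condition (4) follows from $(\lambda^*,|p^*|)=\lim(\lambda_k,|p_k|)=0$ and from weak lower semicontinuity in (8).

Let $\mathcal I=\{y^*>0\}$ and $\varphi\in C_c^\infty(\mathcal I)$. By uniform convergence, $y_k>0$ on $\operatorname{supp}\varphi$ for large $k$, so $\langle\mu_k,\varphi\rangle=0$ by (b). Thus $\langle\mu^*,\varphi\rangle=0$, and (7) follows by density.

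For $\delta>0$, the set $\{y^*\ge\delta\}$ is a compact subset of $\mathcal I$. By mollification, every function in $H_0^1(\Omega)$ that vanishes a.e. outside this set belongs to $H_0^1(\mathcal I)$. Hence (7) gives (5) with $\mathcal O_\sigma=\{0<y^*<\delta\}$, whose measure tends to zero as $\delta\downarrow0$. It also gives $\langle\mu^*,(y^*-\delta)^+\rangle=0$. Since $(y^*-\delta)^+\to y^*$ in $H_0^1(\Omega)$, we obtain (6). □

## 3 Convergence of the Bundle-Free Method

### 3.1 The Iteration and Its Assumptions

For $\varepsilon>0$, the method uses the smoothed positive part

$$
r_\varepsilon(t):=\begin{cases}0,&t\le0,\\ t^3/\varepsilon^2-t^4/(2\varepsilon^3),&0<t<\varepsilon,\\ t-\varepsilon/2,&t\ge\varepsilon.\end{cases}
$$

This function is $C^2$, convex, nondecreasing and Lipschitz, and it is positive for $t>0$.

An index $k$ marks the sets belonging to the $k$th iterate, and $\chi_k$, $\chi_k^+$ are the characteristic functions of $\mathcal A_k$, $\mathcal A_k^+$. At this iterate, $d_\gamma(h)\in H_0^1(\Omega)$ denotes the solution of

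$$
Ad+\gamma\chi_k^+d-\gamma\chi_k\,r_\varepsilon'(-d)=Bh.\tag{9}
$$

It exists and is unique, because (9) is the Euler equation of a strongly convex functional.

Fix $Q\in\mathcal L(L^2(\Omega))$ and $c_1>0$ with $(Qh,h)\ge c_1\|h\|^2$ for all $h$. The following is [11, Algorithm 3], with the line search specified in [11, Algorithm 2 and Remark 3.10]. Throughout, we write

$$
g_k:=B^*p_k-\alpha u_k .
$$

**Algorithm 1** (Descent Method)

**Input:** $u_0\in L^2(\Omega)$; $\gamma_0,\varepsilon>0$; $\nu\in(0,1)$; $\rho>1$. For $k=0,1,\dots$, until a stopping criterion is met:

1. Let $(y_k,\lambda_k)$ solve (2) with $u=u_k$.

2. *Smooth step,* if $m(\mathcal A_k^0)=0$. Find $p_k\in H_0^1(\mathcal I_k)$ with
$$a(p_k,\varphi)=(y_d-y_k,\varphi)\quad\text{for all }\varphi\in H_0^1(\mathcal I_k).\tag{10}$$
Set $h_k=Q^{-1}g_k$, $d_k=S'(Bu_k;Bh_k)$ and $\gamma_{k+1}=\gamma_k$.

3. *Nonsmooth step,* if $m(\mathcal A_k^0)>0$. Find $p_k\in H_0^1(\Omega)$ with
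$$Ap_k+\gamma_k\chi_k^+p_k=y_d-y_k.\tag{11}$$
Set $h_k=g_k$ and $d_k=d_{\gamma_k}(h_k)$. Increase $\gamma_k$ and recompute these quantities until
$$\|y_k-y_d\|\,\|d_k-S'(Bu_k;Bh_k)\|<\tfrac{c_1}4\|h_k\|^2 .$$
Then choose $\gamma_{k+1}>\rho\gamma_k$.

4. With the slope $s_k:=\alpha(u_k,h_k)+(y_k-y_d,d_k)$, find $\tau_k>0$ by backtracking such that $u_{k+1}:=u_k+\tau_kh_k$ satisfies
$$\mathcal J(u_{k+1})\le\mathcal J(u_k)+\nu\tau_ks_k.\tag{12}$$

We need the following part of the standing assumptions of [11].

- **(A1)** At each smooth step, $S'(Bu_k;Bv)\in H_0^1(\mathcal I_k)$ for all $v\in L^2(\Omega)$.
- **(A2)** At each nonsmooth step, $d_\gamma(h_k)\ge0$ a.e. on $\mathcal A_k$ for all sufficiently large $\gamma$.

Condition (A1) is strict complementarity in the sense of [11, (18b)–(19)]: the derivative vanishes quasi-everywhere on the active set. Condition (A2) is implied by [11, (23)], which requires the same sign on a neighborhood of $\mathcal A_k$. The threshold for $\gamma$ in (A2) may depend on $k$ and may exceed $\gamma_k$.

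### 3.2 Obtaining Sufficient Decrease

**Lemma 3.1 (The Slope in the Line Search).** *Under (A1) and (A2), every step satisfies $s_k=-(g_k,h_k)$. At a smooth step, moreover, $\mathcal J'(u_k;v)=-(g_k,v)$ for all $v\in L^2(\Omega)$.*

*Proof.* At a smooth step, let $d=S'(Bu_k;Bv)$. By (A1) we may test (10) with $d$, and we may test the equation in (F3) with $p_k$. This gives $(y_d-y_k,d)=a(p_k,d)=(Bv,p_k)$, so

$$
\mathcal J'(u_k;v)=\alpha(u_k,v)+(y_k-y_d,d)=-(g_k,v).
$$

Taking $v=h_k$ yields the formula for $s_k$.

At a nonsmooth step, put $L:=A+\gamma_k\chi_k^+$ and $z:=L^{-1}Bh_k$. We claim that $d_k=z$. By (A2), there is $\gamma\ge\gamma_k$ such that $\hat d:=d_\gamma(h_k)\ge0$ a.e. on $\mathcal A_k$. For this function the nonlinear term in (9) vanishes, so $A\hat d+\gamma\chi_k^+\hat d=Bh_k$. Therefore

$$
L(z-\hat d)=(\gamma-\gamma_k)\,\chi_k^+\hat d\ \ge\ 0 .
$$

Testing with $e:=(z-\hat d)^-$ gives $-\langle Le,e\rangle\ge0$, whence $e=0$. Thus $z\ge\hat d\ge0$ a.e. on $\mathcal A_k$. The nonlinear term therefore vanishes for $z$ as well, so $z$ solves (9) with parameter $\gamma_k$. Uniqueness proves the claim.

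Since $L$ is symmetric, (11) now gives $(y_d-y_k,d_k)=\langle Lp_k,z\rangle=(Bh_k,p_k)$, that is, $s_k=-(g_k,h_k)$. □

### 3.3 Convergence to Stationary Points

**Theorem 3.2 (Convergence of Algorithm 1).** *Let Algorithm 1 generate an infinite sequence $\{u_k\}$, and let (A1) and (A2) hold. Then $\{u_k\}$ is bounded in $L^2(\Omega)$. If, in addition, $\tau_k\ge\tau^*>0$ for all large $k$, then the following hold.*

1. *Every subsequence of $\{u_k\}$ has a further subsequence that converges strongly in $L^2(\Omega)$. Its limit $u^*$ satisfies (2)–(7) with some $y^*\in H^2(\Omega)\cap H_0^1(\Omega)$, $\lambda^*\in L^2(\Omega)$, $p^*\in H_0^1(\Omega)$ and $\mu^*\in H^{-1}(\Omega)$. In particular, $(u^*,y^*)$ is $\mathcal E$-almost-C-stationary.*
2. *If the subsequence consists of smooth steps, then also $0\in\partial^\circ\mathcal J(u^*)$.*

**Remark 3.3.** *This contains [11, Theorem 3.19]. Besides boundedness and strong subsequential convergence, that theorem asserts (2)–(4), (6) and Clarke stationarity for smooth subsequences, and (2)–(5) for nonsmooth ones. As in [11], the statement concerns infinite runs and makes no claim about the termination of the inner loops.*

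*Proof.* Put $\kappa:=\min(1,c_1)$. As $g_k$ is either $Qh_k$ or $h_k$, Lemma 3.1 and (12) give

$$
\mathcal J(u_{k+1})\le\mathcal J(u_k)-\nu\kappa\,\tau_k\|h_k\|^2.\tag{13}
$$

Hence $\frac\alpha2\|u_k\|^2\le\mathcal J(u_0)$ and $\sum_k\tau_k\|h_k\|^2<\infty$. Under the step size assumption, $h_k\to0$ and so $g_k\to0$. This is condition (d) of Proposition 2.2. Condition (a) and the boundedness of $\{\lambda_k\}$ follow from (F2).

At a smooth step, (10) says that $\mu_k$ vanishes on $H_0^1(\mathcal I_k)$. This space contains $p_k$, and $\lambda_k=0$ a.e. on $\mathcal I_k$. Thus (b) and (c) hold with $\theta_k=0$.

At a nonsmooth step, $\mu_k=-\gamma_k\chi_k^+p_k$. This gives (b), and

$$
(\lambda_k,|p_k|)^2\le\|\lambda_k\|^2\,\|\chi_k^+p_k\|^2=\gamma_k^{-1}\|\lambda_k\|^2\,|\langle\mu_k,p_k\rangle| .
$$

If such steps occur infinitely often, then $\gamma_k\to\infty$, so (c) holds. Proposition 2.2, applied to the given subsequence, proves 1.

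For 2., let $u_k\to u^*$ along smooth steps and fix $v\in L^2(\Omega)$. By Lemma 3.1, there are $t_k\in(0,1/k)$ with

$$
\frac{\mathcal J(u_k+t_kv)-\mathcal J(u_k)}{t_k}\ge-(g_k,v)-\frac1k .
$$

The right-hand side tends to zero, so $\mathcal J^\circ(u^*;v)\ge0$. □

**Remark 3.4 (The Role of the Sign Condition).** *Condition (A2) is restrictive, but it enters only through the identity $s_k=-\|h_k\|^2$ at nonsmooth steps. If the line search is run directly with this slope, the theorem holds without (A2), by the same proof. An estimate of the form (13) is also the starting point in [11]. The argument behind it, [11, Theorem 3.9], rescales the direction by a factor that depends on the iterate, and we do not see how it yields a constant independent of $k$. Lemma 3.1 provides such a constant.*

### 3.4 Adding the Robustification Step

The second method, [11, Algorithm 4], guards against small step sizes.

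**Algorithm 2** (Descent Method with Robustification)

Fix $\eta,\zeta>0$, $\rho'>1$ and a sequence $q_k\downarrow0$. Run Algorithm 1 and count the steps with $\tau_k<q_k\|h_k\|^2$. Whenever the count exceeds a fixed threshold, reset it and replace $u_{k+1}$ by the first component of a solution $(u,y,p)\in L^2(\Omega)\times H_0^1(\Omega)\times H_0^1(\Omega)$ of

$$
Ay-\zeta r_\eta(-y)=Bu+f,\qquad Ap+\zeta r_\eta'(-y)\,p=y_d-y,\qquad\alpha u=B^*p.\tag{14}
$$

Then increase $\zeta$ by a factor larger than $\rho'$.

In [11, (51)–(52)] the penalty terms are printed with the opposite sign, and the input of Algorithm 4 there asks only for positive growth factors. We read both as misprints: the unique solvability asserted there calls for the monotone sign, and the penalty parameters must diverge.

**Theorem 3.5 (Convergence of Algorithm 2).** *Let Algorithm 2 generate an infinite sequence $\{u_k\}$.*

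1. *If $\{u_k\}$ is bounded and the robustification step occurs infinitely often, then a subsequence converges strongly in $L^2(\Omega)$ to some $u^*$ that satisfies (2)–(7) with suitable $y^*,\lambda^*,p^*,\mu^*$. In particular, $(u^*,S(Bu^*))$ is $\mathcal E$-almost-C-stationary.*
2. *If the robustification step occurs finitely often, then the conclusions of Theorem 3.2 hold under the hypotheses of that theorem.*

*Proof.* In case 2., a tail of the sequence is a run of Algorithm 1.

In case 1., let $(u_j,y_j,p_j)$, $j\in\mathbb N$, now denote the successive solutions of (14), with parameters $\zeta_j\to\infty$. Put

$$
\lambda_j:=\zeta_jr_\eta(-y_j)\in H_0^1(\Omega),\qquad w_j:=\zeta_jr_\eta'(-y_j).
$$

Both functions are nonnegative and vanish on $\{y_j\ge0\}$, and $\mu_j=-w_jp_j$. Thus (b) and (d) of Proposition 2.2 hold, as do the first three relations in (a).

Since $\nabla\lambda_j=-w_j\nabla y_j$ and $cy_j\lambda_j\le0$, we have $a(y_j,\lambda_j)\le0$. Testing the first equation of (14) with $\lambda_j$ therefore gives $\|\lambda_j\|\le\|Bu_j+f\|$, so $\{\lambda_j\}$ is bounded.

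As $r_\eta$ is convex and $r_\eta(0)=0$, the quotient $r_\eta(t)/t$ is nondecreasing for $t>0$ and at most $r_\eta'(t)$. Hence, for every $\delta>0$,

$$
y_j^-\le\delta+\frac{\delta}{r_\eta(\delta)}\,\frac{\lambda_j}{\zeta_j}\qquad\text{and}\qquad\lambda_j\le y_j^-w_j .
$$

The first inequality gives $\|y_j^-\|\to0$, which completes (a). The second one and the Cauchy–Schwarz inequality give

$$
(\lambda_j,|p_j|)^2\le(\lambda_j,y_j^-)\,(w_jp_j,p_j)=(\lambda_j,y_j^-)\,|\langle\mu_j,p_j\rangle| .
$$

This is (c) with $\theta_j=(\lambda_j,y_j^-)\to0$, and Proposition 2.2 applies. □

**Remark 3.6 (Finitely Many Robustification Steps).** *For case 2., [11, Theorem 3.23] refers back to [11, Theorem 3.19], and we understand this to include the step size assumption. Indeed, if $q_k$ decays fast enough, a given run of Algorithm 1 never triggers the robustification step. Any other reading would thus remove the assumption from Theorem 3.2 itself, which we do not claim to do.*

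*If $\sum_kq_k=\infty$, however, (A1) and (A2) suffice for one stationary accumulation point. In case 2. we eventually have $\tau_k\ge q_k\|h_k\|^2$, so (13) gives $\sum_kq_k\|h_k\|^4<\infty$. Hence $h_k\to0$ along a subsequence, and the proof of Theorem 3.2 applies to it.*

## 4 Conclusions

Under the assumptions of [11], convergence of the bundle-free method follows from the slope formula of Lemma 3.1 and the compactness argument of Proposition 2.2. The proof needs neither the limit of $d_\gamma$ as $\gamma\to\infty$, nor the accuracy test in the nonsmooth step, nor the regularity condition [11, (18a)] on the active set. It also gives the same system (2)–(7) for smooth, nonsmooth and robustification steps.
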